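\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Sn}{S_n}
\newcommand{\Disp}{\operatorname{Disp}}
\newcommand{\T}{\mathcal T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{Term Coding with Two-Variable Decoding Systems:\\
Universality, a Zero--One Law, and Mutually Orthogonal Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-variable decoding system is a Term Coding instance asking that $x$ and $y$ be recoverable from each of
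finitely many tuples of terms. Self-orthogonal Latin squares are the standard example. We prove three theorems
about this class. First, its exact existence problem is universal. For every finite system of identities in
$v\ge2$ variables there is one pair of two-variable terms, over a larger signature with a constant, that can be made
bijective over an $n$-element alphabet exactly when $n=k^v$ and the identities have a model of order $k$.
Hence finite bijectivity is undecidable for two terms in two variables, the case left open by Riis.
Second, the graded problem obeys a zero--one law. The maximum code size is either at most $n$ or
$(1-o(1))n^2$, and a polynomial-time test decides which. Third, any finite set of two-variable terms without
constants and without subterms $f(s,\dots,s)$ can be made mutually orthogonal on every sufficiently large alphabet.
In any number of variables, we show that dispersion is $(1-o(1))n^\rho$, where $\rho$ is the minimum term cut,
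provided that $\rho=2$ or the terms are not nested.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{From exponents back to existence}

Let $\Gamma$ be a finite system of term equations in $v$ variables. Term Coding \cite{riis-tc} studies
$\Sn(\Gamma)$, the greatest number of assignments that can satisfy $\Gamma$ when its symbols are interpreted on
$n$ points. A design axiomatised by $\Gamma$ exists at order $n$ when $\Sn(\Gamma)=n^v$. The sandwich theorem of
\cite{riis-tc} identifies the exponent $\alpha(\Gamma)=\lim\log_n\Sn(\Gamma)$ with a guessing number.

Full exponent is much weaker than existence. There are three levels of solvability:
\begin{equation}
\label{eq:levels}
  \alpha(\Gamma)=v,\qquad\quad \Sn(\Gamma)=(1-o(1))n^v,\qquad\quad \Sn(\Gamma)=n^v .
\end{equation}
The sandwich theorem reaches only the first. It reserves a separate part of the alphabet for each subterm, so that a
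repeated symbol can tell which occurrence it is serving. This discards all but a constant fraction of the
assignments.

We determine how the three levels are related for \emph{two-variable decoding systems}. Such a system lists tuples
of terms in $x,y$ and requires each tuple to determine $(x,y)$. Latin properties and orthogonality conditions have
this form. Our results are as follows.
\begin{enumerate}
\item \textbf{Universality (Theorem~\ref{thm:universal}).} Every finite system $\Gamma$ in $v\ge2$ variables can be
converted into a decoding system $\Gamma'$ with a single pair of terms such that
\[
  \Sn(\Gamma')=n^2\quad\Longleftrightarrow\quad n=k^v\text{ for some $k$ with }S_k(\Gamma)=k^v .
\]
The conversion adds symbols, one of them a constant. It follows that no algorithm decides whether the third level
is reached for some $n\ge2$.
\item \textbf{A zero--one law (Theorem~\ref{thm:zero-one}).} The first two levels coincide for every two-variable
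decoding system, and they can be recognised in polynomial time.
\item \textbf{Exact existence (Theorem~\ref{thm:existence}).} Suppose the terms are \emph{reduced}, meaning that
they contain no constant and no subterm $f(s,\dots,s)$. Then full exponent implies $\Sn(\Gamma)=n^2$ for all
sufficiently large $n$.
\end{enumerate}

\subsection{A first example: iterating a ternary symbol}
\label{subsec:example}

Let $L$ be a ternary symbol and $o$ a constant, and put
\begin{equation}
\label{eq:iterates}
  L^1=L(x,y,o),\qquad L^2=L(x,y,L^1),\qquad L^3=L(x,y,L^2).
\end{equation}
Wherever $L^1=o$, also $L^2=L^3=o$. The pair $(L^1,L^2)$ therefore misses every output $(o,b)$ with $b\ne o$, and
it is never bijective for $n\ge2$. It can attain all the other $n^2-n+1$ outputs, so the last two levels in
\eqref{eq:levels} differ.

The pair $(L^2,L^3)$ can be made bijective for every $n\ge3$. But bijectivity then forces the value $o$ to occur at
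most once in the whole table of $L^1$. This restriction is the starting point of the universality theorem.

\subsection{Scope}

The zero--one law and the existence theorem concern decoding systems, whose decoder symbols are used nowhere else.
They are not statements about arbitrary two-variable identities. The encoding terms may be nested to any depth and
may share symbols freely. We give no explicit bound on the order from which exact solutions exist.

\subsection{Relation to prior work and precise contribution}

Riis and Gadouleau \cite{riis-gadouleau} proved that the largest image of a tuple of terms has exponent equal to its
minimum term cut. Riis \cite{riis-disp} asked whether one can decide if $k$ terms in $k$ variables can be made
bijective on a nontrivial finite alphabet. The case $k=1$ is easy. He proved undecidability for every $k\ge3$ in
\cite{riis-bij}, and recorded there that $k=2$ remained open.

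Section~\ref{sec:universal} settles that case and builds directly on \cite{riis-bij}. We take from it the composition
of tests, the row and column tests, and the idea of confining a marker value by a collision between iterates.
Its marker test needs three variables. We give one that needs two, at the price of a ternary symbol. We then add a
counting test that forces the alphabet to be a Cartesian power. This lets two variables enforce identities in any
number of variables, with control of the order. The description of Cartesian powers by identities is classical
\cite{evans}.

Any fixed number of mutually orthogonal Latin squares exist at all large orders \cite{ces}, and self-orthogonal
Latin squares exist at all orders other than $2,3,6$ \cite{bch}. In the first result the squares are chosen
separately, and in the second one is the transpose of the other. Theorem~\ref{thm:existence} allows all the squares
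to be prescribed compositions of a single operation. It contains the large-order part of both results. Its proof uses
multipliers that depend on a cyclotomic class, together with character sums. For earlier uses of these devices see
\cite{wilson,drapal-wanless}.

\subsection{The construction: two layers that unlock each other}

For the positive results, an element is a pair $(a,w)$. An operation acts linearly on each coordinate, with
coefficients selected by the other, somewhat as in a Feistel cipher. The class of the difference of two
$w$-coordinates serves as a counter. We arrange that a pair of terms advances this counter by an amount that depends
only on its syntax. A decoder can then recover the initial counter, solve for the $a$-coordinates, and finally solve
for the $w$-coordinates. Different occurrences of a symbol thus behave differently, although no part of the alphabet
is reserved for any of them.

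\subsection{Organisation}

Section~\ref{sec:defs} defines decoding systems, and Section~\ref{sec:universal} proves universality.
Section~\ref{sec:normal} passes to binary symbols. Section~\ref{sec:layers} builds the two-layer interpretations,
from which Section~\ref{sec:main} derives the two positive theorems. Section~\ref{sec:cases} gives examples, and
Section~\ref{sec:dispersion} treats dispersion in more variables.

\section{Decoding systems}
\label{sec:defs}

\subsection{Terms and orthogonality}

Signatures are finite and may contain constants. An interpretation on a finite nonempty set $A$ assigns one
operation to each symbol. A tuple $\mathbf t$ of terms then defines a map on assignments. We write
$\Disp_n(\mathbf t)$ for the largest possible size of its image when $\abs A=n$.

Two terms $t,t'$ in the variables $x,y$ are \emph{orthogonal} under an interpretation if $(t,t')$ defines a bijection
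of $A^2$. A term is orthogonal to both $x$ and $y$ exactly when its table is a Latin square.

\begin{definition}[Two-variable decoding system]
Let $\mathbf t_1,\dots,\mathbf t_j$ be tuples of terms in $x,y$. Their \emph{decoding system} $\Gamma$ consists of the
equations
\[
  d_i(\mathbf t_i)=x,\qquad d_i'(\mathbf t_i)=y\qquad(1\le i\le j),
\]
where the $d_i,d_i'$ are distinct new symbols.
\end{definition}

Each $\mathbf t_i$ is injective on the solution set. Conversely, if each $\mathbf t_i$ is injective on
$C\subseteq A^2$, the decoders can be chosen to invert them on $C$. Thus $\Sn(\Gamma)$ is the largest size of a set on
which all the tuples can be made injective at once. For a single tuple, $\Sn(\Gamma)=\Disp_n(\mathbf t_1)$, as in
\cite{riis-tc}.

\subsection{Roots}

A term is \emph{ground} if it contains no variable.

\begin{definition}[Roots, split tuples and reduced terms]
The \emph{root} $\bar t$ of a non-ground term $t$ is defined recursively. A variable is its own root. If all
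non-ground arguments of $t=f(t_1,\dots,t_r)$ have the same root, this is also the root of $t$. Otherwise $\bar t=t$.

A tuple is \emph{split} if it contains two non-ground terms with different roots. A term is \emph{reduced} if it
contains no constant and no subterm $f(s,\dots,s)$. In particular, a reduced term contains no unary symbol.
\end{definition}

Every path from a variable to $t$ in the graph of subterms passes through $\bar t$. So the value of $t$ is a function
of the value of $\bar t$. Every reduced term is its own root. Roots can be computed in polynomial time by one pass
through the distinct subterms.

\section{The universality theorem}
\label{sec:universal}

In this section a \emph{test} is a pair of terms in $x,y$, and an interpretation \emph{passes} it if the two terms are
orthogonal. A composite of self-maps of a finite set is bijective exactly when all its factors are. Substituting each
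test into the next therefore turns a finite list of tests into one equivalent test \cite{riis-bij}.

\subsection{Forcing identities in one variable}

\begin{lemma}[A marker in two variables]
\label{lem:marker}
If an interpretation passes the test $(L^2,L^3)$ of \eqref{eq:iterates}, then $L(a,b,o)=o$ for at most one pair
$(a,b)$.
\end{lemma}

\begin{proof}
Every such pair is mapped to $(o,o)$.
\end{proof}

\begin{proposition}
\label{prop:one-variable}
Let $\Delta$ be a finite set of identities in the single variable $x$, over a signature containing $o$. Let $L$ and
$D$ be new ternary and binary symbols, and consider the tests
\begin{equation}
\label{eq:tests}
  (L^2,L^3),\qquad \bigl(D(x,y),\,y\bigr),\qquad \bigl(x,\ L(D(u,u'),y,o)\bigr),
\end{equation}
with one test of the last kind for each identity $u=u'$ in $\Delta\cup\{x=x\}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every interpretation that passes these tests satisfies $\Delta$ identically.
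\item Every finite model of $\Delta$ with at least three elements passes them for a suitable choice of $L$ and $D$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By Lemma~\ref{lem:marker}, the map $b\mapsto L(a,b,o)$ is onto for at most one $a$. The test for $u=u'$ says that
it is onto whenever $a$ is a value of $D(u,u')$. The test for $x=x$ therefore shows that there is such an element
$a_0$, and that $D(z,z)=a_0$ for all $z$. For each identity of $\Delta$ we now have
\[
  D(u,u')=a_0=D(u',u')
\]
at every value of $x$. The second test makes $D$ injective in its first argument, so $u=u'$.

(b) Identify the model with $\Z/n\Z$ so that $o=0$, and let $D(a,b)=a-b$. Put $L(0,b,z)=b-z$. For $a\ne0$ choose
$a^*\notin\{0,a\}$ and put
\[
  L(a,b,0)=a^*,\qquad L(a,b,a^*)=a,\qquad L(a,b,a)=b,
\]
with the other entries arbitrary. In both cases $(L^2,L^3)$ maps $(a,b)$ to itself. The second test is clearly passed.
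Since $D(u,u')=0$ and $L(0,y,0)=y$, each remaining test is the identity map.
\end{proof}

\subsection{Forcing identities in many variables}

\begin{theorem}[Universality]
\label{thm:universal}
From any finite system $\Gamma$ of term equations in $v\ge2$ variables one can compute a pair $T_\Gamma$ of terms in
$x,y$, over a larger signature, such that for every $n\ge1$,
\[
  \Disp_n(T_\Gamma)=n^2\quad\Longleftrightarrow\quad n=k^v\text{ for some $k$ with }S_k(\Gamma)=k^v .
\]
\end{theorem}

\begin{proof}
Add a constant $o$, unary symbols $p_1,\dots,p_v,e_1,\dots,e_v$, and a $v$-ary symbol $h$. For a term $s$ of $\Gamma$,
define a term $\hat s$ in $x$ by replacing each variable $x_i$ by $p_i(x)$ and applying $p_1$ after every original
symbol, including constants. Let $\Delta$ consist of the following identities, for all $1\le i,j\le v$:
\begin{gather}
  p_i(p_j(x))=p_j(x),\qquad h(p_1(x),\dots,p_v(x))=x, \label{eq:coordinates}\\
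  p_j(e_j(x))=o,\qquad p_i(e_j(x))=p_i(x)\quad(i\ne j), \label{eq:erase}\\
  \hat s=\hat t\quad\text{for each equation $s=t$ of $\Gamma$}. \label{eq:translate}
\end{gather}
Let $H_j(x,y)$ be the term $h(p_1(x),\dots,p_v(x))$ with its $j$th argument changed to $p_j(y)$. Define $T_\Gamma$ to
be the composite of the tests \eqref{eq:tests} for $\Delta$ and the \emph{exchange tests}
\[
  \bigl(H_j(x,y),\,H_j(y,x)\bigr)\qquad(1\le j\le v).
\]

\smallskip
\noindent\emph{From a bijection to a model.}
Suppose an interpretation on $A$ passes $T_\Gamma$. Then $\Delta$ holds, by Proposition~\ref{prop:one-variable}.
By \eqref{eq:coordinates}, the maps $p_i$ have a common image $B$ and fix it pointwise, and
$z\mapsto(p_1(z),\dots,p_v(z))$ is injective. Use this map to regard $A$ as a subset of $B^v$. It contains
$(b,\dots,b)$ for every $b\in B$. By \eqref{eq:erase}, we have $o\in B$, and $A$ is closed under changing any
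coordinate to $o$.

Fix $j$, and let $A_j$ be the set of elements of $A$ whose $j$th coordinate is $o$. The map
\begin{equation}
\label{eq:injection}
  A\longrightarrow A_j\times B,\qquad z\longmapsto(e_j(z),p_j(z))
\end{equation}
is injective. Now apply the $j$th exchange test with $x\in A_j$ and $y=(o,\dots,o,b,o,\dots,o)$, where $b\in B$ is in
position $j$. These are $\abs{A_j}\abs B$ different inputs, and all have second output $h(o,\dots,o)$. Their first
outputs must differ, so $\abs{A_j}\abs B\le\abs A$. Hence \eqref{eq:injection} is onto.

This says that $A$ is closed under changing the $j$th coordinate to any element of $B$. As $j$ was arbitrary,
$A=B^v$. Interpret each symbol $f$ of $\Gamma$ on $B$ by $p_1\circ f$. Since $(p_1(x),\dots,p_v(x))$ ranges over all
of $B^v$, the identities \eqref{eq:translate} say that $\Gamma$ holds identically on $B$.

\smallskip
\noindent\emph{From a model to a bijection.}
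The case $k=1$ is trivial. Let $B$ be a model of order $k\ge2$, and let the symbols of $\Gamma$ act coordinatewise on
$A=B^v$. Choose $b_0\in B$ and put
\[
  o=(b_0,\dots,b_0),\qquad p_i(z)=(z_i,\dots,z_i),\qquad h(z^1,\dots,z^v)=(z^1_1,\dots,z^v_v).
\]
Let $e_j$ change the $j$th coordinate to $b_0$. Then $\Delta$ holds. The $j$th exchange test swaps the $j$th
coordinates of $x$ and $y$, so it is passed. As $\abs A\ge4$, Proposition~\ref{prop:one-variable}(b) supplies $L$
and $D$.
\end{proof}

\begin{corollary}[Two-variable bijectivity is undecidable]
\label{cor:undecidable}
No algorithm decides, given a signature and a pair $T$ of terms in two variables, whether $\Disp_n(T)=n^2$ for some
$n\ge2$. This remains true when $T$ is required to be split.
\end{corollary}

\begin{proof}
It is undecidable whether a finite set of identities has a finite model with more than one element
\cite{mckenzie}. Add unused variables if necessary and apply Theorem~\ref{thm:universal}. Pairs that are not split
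can be recognised, and they have $\Disp_n(T)\le n$.
\end{proof}

\section{Normalisation to binary symbols}
\label{sec:normal}

For the positive results it is enough to handle binary symbols. An operation is \emph{idempotent} if
$f(a,\dots,a)=a$ for all $a$.

\begin{lemma}[Binary normalisation]
\label{lem:binary}
Let $\T$ be a finite set of non-ground terms in $x,y$, with $g$ distinct ground subterms.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a translation $t\mapsto t^\flat$ into terms with only binary symbols, under which terms with different
roots keep different roots. Any interpretation of the binary symbols on $A$ yields, for every $n\ge\abs A+g$, an
interpretation of the original symbols on an $n$-element superset of $A$ in which $t$ agrees with $t^\flat$ on $A^2$
for all $t\in\T$.
\item If all terms of $\T$ are reduced, there is an injective translation into reduced terms with only binary symbols.
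Any idempotent interpretation of these symbols yields an idempotent interpretation of the symbols of $\T$, on the
same set, in which each term agrees with its translation.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Leave variables unchanged. Let $t$ have head $f$ and non-ground arguments $s_1,\dots,s_k$. Let $\phi$ record $f$
together with its ground arguments and their positions. Using new binary symbols $\phi_1,\phi_2,\dots$, put
\begin{equation}
\label{eq:chain}
  t^\flat=\phi_1\bigl(s_1^\flat,\phi_2(s_2^\flat,\dots,\phi_{k-1}(s_{k-1}^\flat,s_k^\flat)\dots)\bigr),
\end{equation}
or $t^\flat=\phi_1(s_1^\flat,s_1^\flat)$ if $k=1$. This translation is injective.

We show by induction that the root of $t^\flat$ is $(\bar t\,)^\flat$. This is clear if all $s_i$ have the same root.
Otherwise take the largest $i$ with $\bar s_i\ne\bar s_k$. The displayed subterm headed by $\phi_i$ is its own root.
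A term headed by $\phi_j$ with $j\ge2$ is not a translation, so it differs from the root of $s_{j-1}^\flat$.
Hence the displayed subterms headed by $\phi_{i-1},\dots,\phi_1$ are in turn their own roots.

Now adjoin the $g$ ground subterms to $A$ as new elements, and let each evaluate to itself. On a tuple consisting of
such elements and at least one element of $A$, the operation $f$ can read off $\phi$. If $\phi$ occurs in the
translation, define $f$ there by the corresponding chain. Add further elements as needed, and fill all other entries
arbitrarily.

(b) There are no ground arguments. Take the largest $i$ with $s_i\ne s_k$, and end the chain \eqref{eq:chain} at
$\phi_i(s_i^\flat,s_k^\flat)$. The arity of $f$ is known, so this translation is still injective. The argument above
shows that its terms are reduced. Interpret $f$ by the full chain. For idempotent operations the two chains have the
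same value, since $s_{i+1}=\dots=s_k$.
\end{proof}

\section{Two-layer interpretations}
\label{sec:layers}

Throughout this section all symbols are binary, and $\T$ is a finite set of terms that contains $x,y$ and is closed
under subterms. Fix an odd prime $m>\abs\T$, and write $\Z_m=\Z/m\Z$.

\subsection{Gates and levels}

A \emph{gate} is a non-variable term that is its own root. Let $\theta(t,t')$ be the number of distinct gates that are
subterms of $t$ or of $t'$. Then $\theta(t,t')=\theta(\bar t,\bar t')$. The \emph{level} of a gate $t=f(s,s')$ is
$\ell(t)=\theta(s,s')$. Levels are less than $m$, and a gate properly contained in another has smaller level.

Three proofs below use induction on $\theta(t,t')$, for distinct roots $t,t'$. The base case is $\{t,t'\}=\{x,y\}$.
Otherwise we always order the pair so that
\begin{equation}
\label{eq:convention}
  t=f(s,s')\text{ is a gate, and $t'$ is a variable or a gate of level at most $\ell(t)$}.
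\end{equation}
Then $\bar s\ne\bar s'$, and $t$ is not a subterm of $s$, $s'$ or $t'$. So any two subterms of these three terms have
a smaller value of $\theta$.

\subsection{The first layer}

\begin{definition}[First layer]
A \emph{first layer} is a finite set $V$ with an operation $f_c\colon V^2\to V$ for each symbol $f$ and each
$c\in\Z_m\cup\{*\}$. For $c\in\Z_m$, define $t_c\colon V^2\to V$ as follows. The maps $x_c,y_c$ are the projections.
For $t=f(s,s')$,
\[
  t_c=\begin{cases} f_{c+\ell(t)}(s_c,s'_c)&\text{if $t$ is a gate},\\ f_*(s_c,s'_c)&\text{otherwise}.\end{cases}
\]
The layer is \emph{orthogonal} if $(t_c,t'_c)$ is a bijection of $V^2$ for all $c\in\Z_m$ and all $t,t'\in\T$ with
different roots.
\end{definition}

\begin{lemma}[Scalar layers]
\label{lem:scalar}
Suppose all terms of $\T$ are reduced. Every sufficiently large finite field $K$ carries an orthogonal first layer of
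the form $f_c(a,b)=a+\lambda_{f,c}(b-a)$.
\end{lemma}

\begin{proof}
Treat the $\lambda_{f,c}$ as indeterminates and fix $c$. Then $t_c(a,b)=a+P_t(b-a)$ for a polynomial $P_t$. We claim
that $P_t\ne P_{t'}$, over every field, whenever $t\ne t'$. We have $P_x=0$ and $P_y=1$. In the situation
\eqref{eq:convention},
\[
  P_t=(1-\lambda)P_s+\lambda P_{s'},\qquad \lambda=\lambda_{f,c+\ell(t)},
\]
and $\lambda$ does not occur in $P_s$ or $P_{s'}$.

Suppose $t'=f(r,r')$ has the same head and level as $t$. Setting $\lambda=0$ and $\lambda=1$ in $P_t-P_{t'}$ gives
$P_s-P_r$ and $P_{s'}-P_{r'}$. By induction these are not both zero. In every other case $\lambda$ does not occur in
$P_{t'}$, and its coefficient in $P_t-P_{t'}$ is $P_{s'}-P_s\ne0$. This proves the claim.

The product of all the differences, over all $c$, is a nonzero polynomial whose degree is bounded independently of
$K$. When $K$ is large it is nonzero at some point, and that point gives the layer.
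\end{proof}

For general terms we use matrices. Recall Amitsur's theorem \cite{amitsur} (see also \cite[Ch.~3]{rowen}).
Take $N\times N$ matrices whose entries are independent indeterminates, and let $E$ be the field of rational
functions in these entries over $\mathbb Q$. Then the matrices lie in a division subring $\mathcal D$ of $M_N(E)$.

\begin{lemma}[Matrix layers]
\label{lem:matrix}
Every $\T$ has orthogonal first layers with $\abs V$ arbitrarily large.
\end{lemma}

\begin{proof}
Put $f_c(a,b)=X_{f,c}\,a+Y_{f,c}\,b$, with generic $N\times N$ matrices as above. Choose $N$ so that the words of
length at most $\abs\T$ in these matrices are linearly independent over $E$. Such an $N$ exists, because the words
stay independent when the matrices are specialised to left multiplications on the free algebra truncated above
degree $\abs\T$.

Fix $c$, and let $[t]$ be the $N\times2N$ matrix of $t_c$. Its two blocks are sums of words, with one word for each
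occurrence of $x$, respectively $y$, in $t$. The word records the symbols and directions on the path to that
occurrence. These words determine $t$. Hence $[t]\ne0$, and
\begin{equation}
\label{eq:rigid}
  [t]=\gamma[s]\ \text{ with }\gamma\in E\quad\Longrightarrow\quad t=s .
\end{equation}
Also $[t]=U[\bar t\,]$, where $U$ is a nonzero polynomial in the matrices with subscript $*$. It is invertible because
it lies in $\mathcal D$.

We show that the square matrix with block rows $[t],[t']$ is invertible when $\bar t\ne\bar t'$. By the last remark
we may assume that $t,t'$ are roots. The base case is clear. In the situation \eqref{eq:convention}, write
$[t]=X[s]+Y[s']$. The matrices $X,Y$ do not occur in $[s]$ or $[s']$.

Suppose they do not occur in $[t']$ either. One of $s,s'$ has root different from $t'$. Specialising $(X,Y)$ to $(I,0)$
or $(0,I)$ gives a nonzero determinant, by induction.

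Otherwise $t'=f(r,r')$ has the same level as $t$, and $[t']=X[r]+Y[r']$, with $X,Y$ absent from $[r],[r']$. If
$\bar r\ne\bar s$ or $\bar r'\ne\bar s'$, one of the same two specialisations works. In the remaining case
$[r]=U[s]$ and $[r']=U'[s']$, where $U,U'\in\mathcal D$ do not involve $X,Y$. Then
\[
  \begin{pmatrix}[t]\\ [t']\end{pmatrix}
  =\begin{pmatrix}I&I\\ XUX^{-1}&YU'Y^{-1}\end{pmatrix}
   \begin{pmatrix}X&0\\0&Y\end{pmatrix}
   \begin{pmatrix}[s]\\ [s']\end{pmatrix}.
\]
The last factor is invertible by induction. Since $\mathcal D$ is a division ring, the first is invertible unless
$XUX^{-1}=YU'Y^{-1}$. In that event, setting $Y=I$ gives $XU=U'X$ for generic $X$, so $U=U'$ is a scalar matrix.
Now \eqref{eq:rigid} gives $r=s$ and $r'=s'$, contrary to $t\ne t'$.

Choose integer entries for which all these finitely many determinants, over all $c$, are nonzero. Reduction modulo
any large prime $p$ gives an orthogonal layer on $V=\F_p^N$.
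\end{proof}

\subsection{The second layer}

A first layer lets an operation depend on its level, which an interpretation does not know. The second layer supplies
this information.

Fix a first layer $V$. Let $F$ be a field of order $q\equiv1\pmod m$, and let $\chi\colon F^\times\to\Z_m$ be a
surjective homomorphism. Put $\chi(0)=*$. Since $m$ is odd, $\chi(-1)=0$. Given multipliers $\mu_{f,c,z}\in F$ for
$c\in\Z_m$ and $z\in V$, interpret $f$ on $V\times F$ by
\begin{equation}
\label{eq:operation}
  f\bigl((a,w),(b,w')\bigr)=\bigl(z,\ w+\mu_{f,c,z}(w'-w)\bigr),
  \qquad c=\chi(w'-w),\quad z=f_c(a,b).
\end{equation}
When $c=*$, the second coordinate is simply $w$.

Call $(a,b,c)\in V^2\times\Z_m$ \emph{regular} if the values $t_c(a,b)$, for the roots $t\in\T$, are pairwise distinct.
For a regular triple, attach to each gate $t$ with head $f$ the indeterminate
\[
  \mu_t=\mu_{f,\;c+\ell(t),\;t_c(a,b)} .
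\]
Different gates receive different indeterminates. Define polynomials by $Q_x=0$, $Q_y=1$,
\[
  Q_t=(1-\mu_t)Q_s+\mu_tQ_{s'}\quad\text{for a gate }t=f(s,s'),
\]
and $Q_t=Q_{\bar t}$ for the other terms. The dependence on the triple is left implicit.

\begin{lemma}[Counting indeterminates]
\label{lem:count}
Fix a regular triple, and let $\bar t\ne\bar t'$. Over every field, $Q_t-Q_{t'}$ is a nonzero multilinear polynomial
that involves exactly $\theta(t,t')$ indeterminates. At points with all coordinates in $\{0,1\}$, its values lie in
$\{0,\pm1\}$.
\end{lemma}

\begin{proof}
The recursion shows that each $Q_t$ is multilinear, takes values in $\{0,1\}$ at such points, and involves only
indeterminates of gates contained in $t$. We must show that the difference is nonzero and involves $\mu_r$ for every
gate $r$ contained in $t$ or $t'$.

We may assume that $t,t'$ are roots, and the base case is clear. In the situation \eqref{eq:convention}, the
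coefficient of $\mu_t$ is $Q_{s'}-Q_s$, which is nonzero by induction. Let $r\ne t$, and suppose $Q_t-Q_{t'}$ does
not involve $\mu_r$. Setting $\mu_t=0$ and $\mu_t=1$ shows that no difference of two of $Q_s,Q_{s'},Q_{t'}$ involves
$\mu_r$. But one of $s,s',t'$ contains $r$, and since $\bar s\ne\bar s'$, another of them has a different root.
This contradicts the induction hypothesis.
\end{proof}

The number of indeterminates is additive over the factors of a multilinear polynomial. We will make $\chi$ agree with
this number, using the following standard consequence of Weil's bound.

\begin{lemma}[Prescribing classes]
\label{lem:weil}
Fix $M\ge2$ and $k,e\ge1$, and let $q\equiv1\pmod M$ be a sufficiently large prime power. Let $R_1,\dots,R_k$ be
pairwise coprime, nonconstant, multilinear polynomials in $e$ indeterminates over $\F_q$. For any cosets
$C_1,\dots,C_k$ of the $M$th powers in $\F_q^\times$, some point of $\F_q^e$ has $R_i\in C_i$ for all $i$.
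\end{lemma}

\begin{proof}
Let $\psi$ be a multiplicative character of order $M$. Weil's bound \cite[Theorem~5.41]{lidl} gives
$\abs{\sum_{\xi\in\F_q}\psi(g(\xi))}\le(\deg g)\sqrt q$ for every polynomial $g$ that is not a constant multiple of
an $M$th power. All implied constants below depend only on $M,k,e$.

Discard the $O(q^{e-1})$ points at which some $R_i$ vanishes. Expanding the indicators of the $C_i$ in characters
shows that the desired number of points is $M^{-k}q^e+O(q^{e-1})$, plus a bounded combination of the sums
\[
  \sum_{\F_q^e}\psi\bigl(R_1^{j_1}\cdots R_k^{j_k}\bigr),\qquad 0\le j_i<M,\quad (j_1,\dots,j_k)\ne0 .
\]
In such a sum, choose $i$ with $j_i\ne0$ and an indeterminate $\xi$ occurring in $R_i$. By coprimality, the resultant
in $\xi$ of $R_i$ with each other $R_{i'}$ is nonzero. So for all but an $O(1/q)$ fraction of the values of the other
indeterminates, $R_i$ has a simple root that is not a root of any other $R_{i'}$. Weil's bound then applies to the sum
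over $\xi$. Each displayed sum is therefore $O(q^{e-1/2})$, and the count is positive for large $q$.
\end{proof}

Call an input $((a,w),(b,w'))$ \emph{regular} if $w\ne w'$ and $(a,b,\chi(w'-w))$ is a regular triple.

\begin{proposition}[Two-layer decoding]
\label{prop:decode}
Fix an orthogonal first layer. For every sufficiently large $q\equiv1\pmod m$ there are multipliers $\mu$ with the
following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item At a regular input, with $c=\chi(w'-w)$, each $t\in\T$ has the value
\[
  \bigl(t_c(a,b),\ w+Q_t(\mu)(w'-w)\bigr).
\]
\item If $\bar t\ne\bar t'$, then $(t,t')$ is injective on the regular inputs.
\item Suppose the layer is that of Lemma~\ref{lem:scalar}, on a subfield $K$ of $F$. Then for $t\ne t'$, the map
$(t,t')$ multiplies the quantity $(b-a)(w'-w)$ of each regular input by a nonzero square of $F$.
\end{enumerate}
\end{proposition}

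\begin{proof}
\emph{Choice of multipliers.}
Consider all differences $Q=Q_t-Q_{t'}$ with $\bar t\ne\bar t'$, for all regular triples. Factor them over the prime
field of $F$. The irreducible factors of any one $Q$ are multilinear and use disjoint sets of indeterminates.

A nonzero multilinear polynomial is nonzero at some $\{0,1\}$-point. Fix all factors of $Q$ but one at such a point.
By Lemma~\ref{lem:count}, the remaining factor has a nonzero scalar multiple whose values at $\{0,1\}$-points lie in
$\{0,\pm1\}$. Choose one such representative from each class of proportional factors, and call them $R_1,\dots,R_k$.
Each $Q$ is a constant times a product of some of the $R_i$. Evaluation at a $\{0,1\}$-point where $Q\ne0$ shows that
the constant is $\pm1$.

The $R_i$ are pairwise coprime, and $k$ is bounded independently of $q$. By Lemma~\ref{lem:weil} we can choose $\mu$ so
that $\chi(R_i(\mu))$ is the number of indeterminates in $R_i$, modulo $m$. Lemma~\ref{lem:count} then gives
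\begin{equation}
\label{eq:counter}
  \chi\bigl(Q_t(\mu)-Q_{t'}(\mu)\bigr)=\theta(t,t')\quad\text{in }\Z_m
\end{equation}
for every regular triple and all $\bar t\ne\bar t'$. In particular these differences are nonzero.

(a) Use induction on $t=f(s,s')$. If $t$ is not a gate, its arguments have the same second coordinate. Then
\eqref{eq:operation} applies $f_*$ and keeps that coordinate. If $t$ is a gate, the second coordinates differ by
$(Q_{s'}(\mu)-Q_s(\mu))(w'-w)$. By \eqref{eq:counter} this difference has class $c+\ell(t)$. So \eqref{eq:operation}
applies $f_{c+\ell(t)}$ and the multiplier $\mu_t$, as required.

(b) The difference of the second coordinates of the two outputs has class $c+\theta(t,t')$. This determines $c$.
Since the layer is orthogonal, the first coordinates now determine $(a,b)$. The triple $(a,b,c)$ determines the two
distinct elements $Q_t(\mu)$ and $Q_{t'}(\mu)$. The second coordinates then determine $w$ and $w'$.

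(c) Let $\sigma$ be the substitution $\mu_{f,c,z}\mapsto\lambda_{f,c}\in K$. Comparing the two recursions gives
$t_c(a,b)=a+\sigma(Q_t)(b-a)$. So $\sigma(Q)\ne0$ for each difference $Q$, and hence $\sigma(R_i)\ne0$ for all $i$.
By (a), the quantity in question is multiplied by $\sigma(Q)\,Q(\mu)$.

If $q$ is even, every element is a square. If $q$ is odd, use $M=2m$ when applying Lemma~\ref{lem:weil}. As $m$ is odd,
we can then also require each $\sigma(R_i)\,R_i(\mu)$ to be a square. The element $\sigma(Q)\,Q(\mu)$ is a product of
these squares, because the sign of $Q$ occurs twice.
\end{proof}

\section{The zero--one law and the existence theorem}
\label{sec:main}

\subsection{Arbitrary terms}

\begin{theorem}[Zero--one law]
\label{thm:zero-one}
Let $\Gamma$ be a two-variable decoding system over any finite signature. If all its tuples are split, then
\[
  \Sn(\Gamma)=(1-o(1))\,n^2\qquad(n\to\infty).
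\]
Otherwise $\Sn(\Gamma)\le n$ for all $n$. In particular, $\Sn(\Gamma)/n^2$ tends to $1$ if $\alpha(\Gamma)=2$ and to
$0$ otherwise, and the limit is computable in polynomial time.
\end{theorem}

\begin{proof}
A tuple that is not split is constant or is a function of one root. It takes at most $n$ values.

Suppose every tuple is split, and select from each two terms with different roots. Translate these terms by
Lemma~\ref{lem:binary}(a). Let $\T$ consist of $x,y$ and all subterms of the translations. Fix $m$, and take an
orthogonal first layer $V$ from Lemma~\ref{lem:matrix}.

For fixed $c$, two distinct roots agree on exactly $\abs V$ pairs $(a,b)$, by orthogonality. So the number of regular
inputs over $V\times\F_q$ is at least
\[
  \bigl(\abs V^2-\abs\T^2\abs V\bigr)\,q(q-1).
\]
For large $q$, Proposition~\ref{prop:decode} makes all the selected pairs injective on these inputs.

Given $n$, let $q$ be the largest prime with $q\equiv1\pmod m$ and $\abs Vq+g\le n$, where $g$ is as in
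Lemma~\ref{lem:binary}. The prime number theorem for arithmetic progressions gives $\abs Vq=(1-o(1))n$. Hence
\[
  \liminf_{n\to\infty}\frac{\Sn(\Gamma)}{n^2}\ \ge\ 1-\frac{\abs\T^2}{\abs V}.
\]
Finally, $\abs V$ can be taken arbitrarily large.
\end{proof}

By Corollary~\ref{cor:undecidable}, exact solvability is thus undecidable even among systems known to be solvable on
all but a vanishing fraction of the assignments.

\subsection{Reduced terms}

For reduced terms we can remove the exceptional inputs. We use the following special case of the decomposition
theorem of Lamken and Wilson \cite{lamken-wilson}. Let $\mathcal G$ be a finite family of finite simple graphs with
edges. Let $d$ be the greatest common divisor of all their vertex degrees, and $e$ that of their numbers of edges.
If $n$ is sufficiently large, $d\mid n-1$ and $e\mid\binom n2$, then the edges of the complete graph on $n$ vertices
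can be partitioned into copies of members of $\mathcal G$.

\begin{theorem}[Mutually orthogonal terms]
\label{thm:existence}
Let $\T$ be a finite set of reduced terms in $x,y$. For every sufficiently large $n$, its symbols can be interpreted by
idempotent operations on $n$ points so that any two distinct terms of $\T$ are orthogonal.

Consequently, a two-variable decoding system $\Gamma$ with reduced terms and $\alpha(\Gamma)=2$ has
$\Sn(\Gamma)=n^2$ for every sufficiently large $n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:binary}(b) we may assume that all symbols are binary. Add $x,y$ and all subterms to $\T$.
Call a graph a \emph{block} if its vertex set carries an interpretation in which $(t,t')$ permutes the ordered pairs
of adjacent vertices, for all distinct $t,t'\in\T$.

\smallskip
\noindent\emph{Step 1: a supply of blocks.}
Choose an odd prime $m>\abs\T$, then a large field $K$ with the layer of Lemma~\ref{lem:scalar}, and then a large
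extension $F$ of order $q\equiv1\pmod m$. Form the graph on $K\times F$ in which
\[
  (a,w)\sim(b,w')\quad\Longleftrightarrow\quad (b-a)(w'-w)\text{ is a nonzero square in }F .
\]
In a scalar orthogonal layer, every triple with $a\ne b$ is regular. So all ordered edges are regular inputs.
By Proposition~\ref{prop:decode}(b) and (c), each pair of distinct terms maps ordered edges injectively to ordered
edges. The graph is therefore a block.

\smallskip
\noindent\emph{Step 2: divisibility.}
Take $\abs K=2^i$ and $q=2^j$, where $j$ is a large multiple of $i(m-1)$. This block has odd degree
$(\abs K-1)(q-1)$.

Next let $r$ be any odd prime, and choose $m\ne r$. By Dirichlet's theorem there are arbitrarily large primes $p$ with
$p\equiv1\pmod m$ and $p\equiv-1\pmod{4r}$. Take $K=\F_p$ and $q=p^j$ with $j$ large and odd. Then $q$ satisfies the
same two congruences. The degree and the number of edges of this block are
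\[
  \frac{(p-1)(q-1)}2\qquad\text{and}\qquad pq\cdot\frac{p-1}2\cdot\frac{q-1}2 .
\]
Both are coprime to $r$, and the second is odd.

So no prime divides the degrees of all these blocks, and no prime divides all their numbers of edges. Some finite
family of them therefore has $d=e=1$.

\smallskip
\noindent\emph{Step 3: gluing.}
For all large $n$, the Lamken--Wilson theorem partitions the edges of the complete graph on an $n$-element set $A$
into blocks. Put $f(a,a)=a$. For $a\ne b$, compute $f(a,b)$ in the unique block containing the edge $ab$.

Within that block, distinct terms take adjacent values at $(a,b)$. The two arguments of any non-variable term of $\T$
are distinct, because the term is reduced. By induction, every term has the same value at $(a,b)$ in $A$ as in the
block. Thus a pair of distinct terms permutes the ordered edges of each block. It also fixes each $(a,a)$, so it is a
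bijection of $A^2$.

\smallskip
For the last assertion, $\alpha(\Gamma)=2$ implies that every tuple contains two distinct terms. Apply the first
assertion to all the terms in the tuples.
\end{proof}

\section{Applications and case studies}
\label{sec:cases}

\subsection{Self-orthogonality at every depth}

Take one binary symbol, written as juxtaposition. Apply Theorem~\ref{thm:existence} to all reduced terms of depth at
most $d$, including $x$ and $y$.

\begin{corollary}
For every $d\ge1$ and all sufficiently large $n$, there is an idempotent quasigroup of order $n$ in which the
non-variable reduced terms in $x,y$ of depth at most $d$ define mutually orthogonal Latin squares.
\end{corollary}

The case $d=1$ gives a self-orthogonal Latin square. Already for $d=2$ the usual field construction
$xy=x+\lambda(y-x)$ fails for every $\lambda$, since it gives
\[
  x(yx)=x+\lambda(1-\lambda)(y-x)=(xy)x .
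\]
The corollary is best possible for idempotent operations in the following sense. Every term of depth at most $d$
collapses to a reduced one, so any two such terms are either equal by idempotence or orthogonal.

\subsection{Steiner triple systems as an orthogonality problem}

The identities $xx=x$, $xy=yx$ and $x(xy)=y$ have a model of order $k$ exactly when $k\equiv1,3\pmod6$. They are the
opening example of \cite{riis-tc}. Theorem~\ref{thm:universal} turns them into two terms that can be made orthogonal
at precisely the orders
\[
  n=k^2,\qquad k\equiv1,3\pmod 6 .
\]
The pair is split, since it is bijective at order $9$. By Theorem~\ref{thm:zero-one}, its dispersion is
$(1-o(1))n^2$ along all orders. By Theorem~\ref{thm:existence}, no pair of reduced terms has this set of orders.

\section{Dispersion in more variables}
\label{sec:dispersion}

Let $\mathbf t$ be a tuple of terms in any number of variables. Its \emph{minimum term cut} $\rho$ is the least number
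of subterms meeting every path from a variable to an entry of $\mathbf t$. We have $\Disp_n(\mathbf t)\le n^\rho$, and
by Menger's theorem there are $\rho$ vertex-disjoint such paths \cite{riis-gadouleau}.

\begin{theorem}[The term-cut bound with leading constant one]
\label{thm:dispersion}
Suppose that $\rho=2$, or that every entry of $\mathbf t$ is a variable or a symbol applied to variables. Then
$\Disp_n(\mathbf t)=(1-o(1))n^\rho$.
\end{theorem}

\begin{proof}
Fix $\rho$ disjoint paths and keep only the terms at their ends. Call the variables at their starts \emph{active}.

If $\rho=2$, replace the other variables by distinct new constants. The two remaining terms have different roots,
because a common root would lie on both paths. Theorem~\ref{thm:zero-one} applies.

In the second case, let $p$ be the largest prime with $p^2\le n$. Then $p^2=(1-o(1))n$, and it suffices to work on
$\F_p^2$. For each $r$-ary symbol $f$ choose independent, uniformly random functions
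$\beta_f\colon\F_p^r\to\F_p^r$ and $\gamma_f\colon\F_p\to\F_p^r$. Put
\[
  f\bigl((a_1,w_1),\dots,(a_r,w_r)\bigr)=\bigl(z,\ \gamma_f(z)\cdot\mathbf w\bigr),
  \qquad z=\beta_f(\mathbf w)\cdot\mathbf a .
\]
Freeze the inactive variables at values with nonzero $a$-coordinates and distinct $w$-coordinates. At each input, the
coefficients of the active variables in the kept terms form two $\rho\times\rho$ matrices, one for each coordinate.
Call the input \emph{good} if both are invertible.

The output determines a good input among good inputs. Indeed, its first coordinates determine the vectors
$\gamma_f(z)$ in use, and hence all the $w$-coordinates. These determine the vectors $\beta_f(\mathbf w)$, and hence
all the $a$-coordinates.

All but an $O(1/p)$ fraction of the inputs have nonzero $a$-coordinates and distinct $w$-coordinates. Fix such an
input. Distinct non-variable terms consult distinct entries of the tables $\beta_f$, so their vectors are independent
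and uniform. Their values $z$ are then distinct with probability $1-O(1/p)$. Given this, their vectors $\gamma_f(z)$
are also independent and uniform.

Each determinant is a polynomial of degree at most $\rho$ in these vectors. It is nonzero, as one sees by letting each
term select the active variable on its path. So the input is good with probability $1-O(1/p)$. Some choice of tables
therefore has $(1-O(1/p))p^{2\rho}$ good inputs.
\end{proof}

For example, the diamond $(f(x,y),f(x,z),f(y,w),f(z,w))$ is never bijective for $n\ge2$ \cite{riis-disp}.
Theorem~\ref{thm:dispersion} shows that it can still attain $(1-o(1))n^4$ outputs.

\section{Conclusion and further directions}

For two-variable decoding systems, the exponent determines the limiting fraction of satisfiable assignments.
For reduced terms it also decides exact existence at all large orders. For unrestricted terms, exact existence is as
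hard as for arbitrary identities, even with a single pair. Three questions are left open here.
\begin{enumerate}[leftmargin=2.2em]
\item \textbf{Terms without constants.} Theorem~\ref{thm:universal} uses a constant, while
Theorem~\ref{thm:existence} also excludes subterms $f(s,\dots,s)$. Can every split pair without constants be made
orthogonal at some order $n\ge2$?
\item \textbf{Nested terms with larger cuts.} Is $\Disp_n(\mathbf t)=(1-o(1))n^\rho$ for every tuple? The counter in
\eqref{eq:counter} relies on all differences being multiples of a single one, which is special to two variables.
\item \textbf{Quantitative bounds.} How fast must the threshold in Theorem~\ref{thm:existence} grow with the terms?
Can the error in Theorem~\ref{thm:zero-one} always be reduced to $O(n)$? The example in
Section~\ref{subsec:example} shows that no smaller order is possible in general.
\end{enumerate}

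\end{document}
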